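# Distinguishing Graphons from One Sample with Fixed Polynomial Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph convolutional networks with a polynomial activation and constant input features, whose dimension, depth and weights do not depend on the number $n$ of vertices. Two graphons with equal tree densities give every such network the same limiting output. We show that this does not decide whether they can be told apart from the output on one sample.

For graphons bounded away from zero, sampled with average degree of order between $n^\gamma$ and $n^{1-\gamma}$, we determine the indistinguishable pairs exactly. Two non-isomorphic graphons are indistinguishable if and only if they have equal tree densities *and their rooted tree densities are linearly independent*. In that case even exact outputs are useless, by a local limit theorem for tree counts. In every other case, a large enough fixed network, read with $O(\log n)$ bits of precision, has arbitrarily small error.

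For dense samples with edge probabilities bounded away from $0$ and $1$, the impossibility result still holds, and fixed networks consistently estimate every subgraph density of every finite-rank graphon. In particular, one network separates all such stochastic block models with a given number of blocks.

## 1. Introduction

A graph convolutional network (GCN) maps a graph to a vector in $\mathbb R^d$, which is then used for a task such as classification. One way to measure this representation is to ask which random graph models can be distinguished from it. Magner (2021) calls the pairs of graphons that defeat every network in a class the *universal exceptional set* of that class, and asks how this set depends on $d$.

For message passing without node identifiers there is a natural candidate for the exceptional set. As the sample grows, the output converges to a limit that depends only on the tree densities of the graphon. Pairs with equal tree densities, such as an Erdős–Rényi model and a balanced block model of the same density, are therefore the standard examples of failure.

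A test, however, sees the output and not its limit. Suppose that all vertices have the same expected degree. The centered degree of a vertex is then sampling noise, and a network can use it as a random feature. The same is true of any polynomial node feature that vanishes in the limit. We show that, for polynomial networks on polynomially sparse samples of graphons bounded away from zero, this mechanism decides the question. One vanishing feature is enough to recover every subgraph density. If there is none, the law of the output depends asymptotically on tree densities alone.

### 1.1. Prior work

The testing problem comes from Magner, Baranwal and Hero (2020) and Magner (2021). They consider norm-constrained networks of logarithmic depth with random walk normalization, and describe exceptional pairs through degree profiles. We consider a different class, with fixed depth, normalized sum aggregation and a self-connection. This class corresponds to tree homomorphism counts, which characterize the Weisfeiler–Leman test (Dvořák, 2010; Dell et al., 2018).

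Color refinement identifies almost every graph (Babai et al., 1980), and anonymous distributed algorithms can produce $O(\log n)$-bit identifiers on $G(n,p)$ (Rybicki et al., 2026). These algorithms use operations, such as sorting degrees or reducing them modulo an integer, that are not polynomials of bounded degree. External random features also increase expressive power (Abboud et al., 2021; Nerem et al., 2026), and their moments give subgraph counts (Kanatsoulis and Ribeiro, 2024). We use that last idea, but our networks receive no randomness.

**Graphons.** Equality of tree densities is fractional isomorphism (Grebík and Rocha, 2022), and it characterizes equality of the limiting outputs of message passing networks (Böker et al., 2023; see also Keriven et al., 2021). Bickel et al. (2011) estimate block models from tree counts under a linear independence condition that excludes models with constant expected degree. Dan (2026) shows that finitely many tree statistics have no asymptotic power against a planted partition of fixed signal-to-noise ratio. Our graphons are fixed, so that ratio diverges.

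**Local limit theorems.** Berkowitz (2018), Sah and Sawhney (2020) and Sah et al. (2024) prove local limit theorems for subgraph counts in dense $G(n,p)$. We borrow their decoupling method and apply it to inhomogeneous and sparse samples. Our use of Hermite polynomials is related to the tree calculus of Jones and Pesenti (2024).

### 1.2. Main problem: Distinguishing graphons from the output of a fixed network

Fix graphons $W_0,W_1$ and a network. Let $B$ be a fair bit, and draw one graph on $n$ vertices from $W_B$. A test receives the output of the network, possibly with noise, and must guess $B$. The test may depend on $n$. The network may not, apart from the normalization of the adjacency matrix.

### 1.3. Summary of contributions

All results concern fixed polynomial networks and graphons bounded away from zero. The positive results read the output with inverse polynomial precision.

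- We determine the universal exceptional set for polynomially sparse samples, and show that every other pair is distinguishable with arbitrarily small error (Theorem 5).
- We prove a joint local limit theorem for tree counts, in sparse and dense samples, when the rooted tree densities are linearly independent (Theorem 7).
- For dense samples of finite-rank graphons, we estimate every subgraph density consistently from finitely many tree counts, with no condition on degrees or eigenvalues (Theorem 9).
- We show that exceptional pairs are dense among the non-isomorphic pairs with equal tree densities (Theorem 10).

## 2. Main results

### 2.1. Notation and preliminaries

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$, which we also regard as an integral operator. It is *lower bounded* if $W\ge\ell$ for some $\ell>0$. To sample a graph $G$, draw independent uniform $x_1,\dots,x_n$ and join each pair $u\ne v$ independently with probability $p_{uv}=\rho W(x_u,x_v)$. Put $D=n\rho$. We consider two regimes:

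- *sparse*: $n^\gamma\le D\le n^{1-\gamma}$ for a fixed $\gamma>0$;
- *dense*: $\rho\in(0,1)$ is constant.

Let $A$ be the adjacency matrix and $\hat A=A/D$. We write $|F|$ for the number of vertices of a graph $F$, and $t(F,W)$ for its homomorphism density. For an $n\times n$ matrix $X$, the density $t(F,X)$ is the average of $\prod_{ab\in E(F)}X_{\phi(a)\phi(b)}$ over all maps $\phi:V(F)\to[n]$, with the edges of $F$ oriented arbitrarily.

Two graphons are *isomorphic* if all their densities agree, in which case their samples have the same law (Lovász, 2012). They are *tree-equivalent* if their tree densities agree.

**GCN architectures.**

**Definition 1 (Fixed polynomial GCN)** *Let $\sigma$ be a polynomial of degree at least two, applied entrywise. A network starts from the all-ones matrix $M^{(0)}\in\mathbb R^{n\times d}$, computes*

$$M^{(j+1)}=\sigma\big(M^{(j)}U_j+\hat AM^{(j)}V_j+\mathbf 1b_j^T\big),\qquad 0\le j<K,$$

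*and outputs $\frac1n\mathbf 1^TM^{(K)}$. The parameters $d,K,U_j,V_j,b_j$ do not depend on $n$.*

**Definition 2 (Tree polynomials)** *Let $\mathcal P$ be the real vector space whose basis is the set of finite rooted trees. Multiply trees by identifying their roots, and let $R^+$ be $R$ with a new root attached to the old one. Then $\mathcal P$ is the polynomial ring in the variables $R^+$. For $Q\in\mathcal P$, define $Q^G\in\mathbb R^n$ and $Q^W:[0,1]\to\mathbb R$ by the algebra homomorphisms that satisfy*

$$(R^+)^G=\hat AR^G,\qquad (R^+)^W=WR^W.$$

If $R$ has underlying tree $T$, then the average of $R^G$ is $\hom(T,G)/(nD^{|T|-1})$, and $\int R^W=t(T,W)$.

Every column of $M^{(j)}$ has the form $Q^G$, so the output is a function of finitely many tree counts. Conversely, the translates of $\sigma$ span a space containing $1,t,t^2$. A wide enough layer can therefore keep any given vectors in its column span while adding their products and their images under $\hat A$. Hence, for each $s$, there is a network whose output determines all normalized counts of trees with at most $s$ vertices through a fixed linear map.

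**Noise model.** As in Magner (2021), each output coordinate may receive independent uniform noise from $[-\epsilon_{res},\epsilon_{res}]$. Tree counts are integers, so the network just described recovers them exactly when $\epsilon_{res}\le n^{-s-1}$ and $n$ is large. The proofs can therefore work directly with tree counts.

**Classes of pairs of graphons.**

**Definition 3 (Free graphon)** *A relation of $W$ is a nonzero $P\in\mathcal P$ with $P^W=0$ almost everywhere. The graphon is free if it has no relation, that is, if the rooted tree densities $R^W$ are linearly independent.*

Since $\int(P^W)^2$ is a linear combination of tree densities, tree-equivalent graphons have the same relations.

**Definition 4 (Exceptional and distinguishable pairs)** *A pair is exceptional if, for every network, the total variation distance between the two laws of the noiseless output tends to zero. It is distinguishable if, for every $\delta>0$, there are a network, a constant $C$ and tests whose error probability is at most $\delta+o(1)$ when $\epsilon_{res}\le n^{-C}$.*

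### 2.2. Main results

#### 2.2.1. THE EXCEPTIONAL SET FOR SPARSE SAMPLES

**Theorem 5 (Classification of pairs)** *Let $W_0,W_1$ be non-isomorphic lower bounded graphons, sampled in the sparse regime. If they are tree-equivalent and free, then the pair is exceptional. Otherwise it is distinguishable.*

Thus increasing the dimension and depth, independently of $n$, either leaves the limiting error at $1/2$ or drives it to zero.

**Remark 6** *A graphon with constant degree function has a relation, and so does every graphon of finite rank. Consequently, in the sparse regime, no lower bounded block model or regular graphon belongs to a non-isomorphic exceptional pair.*

#### 2.2.2. A LOCAL LIMIT THEOREM FOR FREE GRAPHONS

Homomorphism counts of different trees satisfy congruences, so we change coordinates. An *immersion* is a homomorphism that is injective on the neighborhood of each vertex. For a tree $T$, let $Y_T$ be the number of immersions $T\to G$ divided by the number $\operatorname{aut}(T)$ of automorphisms.

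This number is an integer. Indeed, an automorphism of a tree fixes a vertex or reverses an edge. If it preserves an immersion, it cannot reverse an edge, and it must fix all neighbors of each fixed vertex. So automorphisms act freely on immersions.

Lifting to the universal cover of $G$ factors each homomorphism from $T$, uniquely up to isomorphism, as a surjection onto a tree followed by an immersion. Hence

$$\hom(T,G)=\sum_S \operatorname{surj}(T,S)\,Y_S,\tag{1}$$

where $\operatorname{surj}$ counts surjective homomorphisms and $S$ ranges over trees.

Let $\mathcal T_s$ be the set of trees with $2$ to $s$ vertices. Writing $(T,a)$ for $T$ rooted at $a$, put

$$\mu_T=\frac{t(T,W)}{\operatorname{aut}(T)},\qquad \psi_T(x)=\frac1{\operatorname{aut}(T)}\sum_{a\in V(T)}\big((T,a)^W(x)-t(T,W)\big).$$

**Theorem 7 (Local limit theorem)** *Let $W$ be free and lower bounded, sampled in either regime, and fix $s$. Let $g$ be a centered Gaussian vector with the covariance of $(\psi_T(x_1))_{T\in\mathcal T_s}$. Then $(Y_T)_{T\in\mathcal T_s}$ is within $o(1)$ in total variation of the coordinatewise rounding of*

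$$\Big(nD^{|T|-1}\big(\mu_T+n^{-1/2}g_T\big)\Big)_{T\in\mathcal T_s}.$$

*This law depends on $W$ only through its tree densities. In particular, every pair of tree-equivalent, free, lower bounded graphons is exceptional in both regimes.*

**Remark 8** *The positive results need polynomial precision. If $\epsilon_{res}\gg(nD)^{-1/2}$, then no tree-equivalent pair can be distinguished. This follows from (1) and (11) below, which do not use freeness, because tree densities determine the law of $\psi(x_1)$.*

#### 2.2.3. DENSE SAMPLES OF FINITE RANK

**Theorem 9 (Consistent estimation)** *In the dense regime, for every $r$ and every graph $F$, there are a network and estimators based on its output that converge in probability to $t(F,W)$ for every lower bounded $W$ of rank at most $r$. They tolerate noise $\epsilon_{res}\le n^{-C}$, where $C=C(r,F)$.*

*For each $k$, a single network distinguishes any two non-isomorphic lower bounded block models with at most $k$ blocks, with error probability tending to zero.*

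#### 2.2.4. THE SIZE OF THE EXCEPTIONAL SET

**Theorem 10 (Exceptional pairs exist)** *For $0<\ell<1$, the free graphons form a dense $G_\delta$ subset of the graphons with values in $[\ell,1]$, in the $L^\infty$ norm. In either regime, every non-isomorphic, tree-equivalent, lower bounded pair is, up to isomorphism, an $L^\infty$ limit of non-isomorphic exceptional pairs.*

## 3. Conclusions

For fixed polynomial networks and lower bounded graphons, equal limiting outputs do not imply indistinguishability. On sparse samples, the additional condition is exactly the linear independence of the rooted tree densities. The usual examples of failure violate this condition, but small perturbations of them satisfy it.

We do not classify dense pairs of infinite rank that have a relation. We have not optimized the dimension or the precision exponent, and the impossibility result does not cover non-polynomial activations.

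## 4. Proofs

Write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^r}\le C_{r,\epsilon}n^\epsilon a$ for all $r$ and $\epsilon>0$, uniformly in any vertex indices. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices.

Let $x=(x_1,\dots,x_n)$. Set $p_{vv}=0$, $Z_{uv}=A_{uv}-p_{uv}$ and $W_n=(p_{uv}/D)$, so that $\hat A=W_n+Z/D$. The scalar and matrix Bernstein inequalities (Tropp, 2012) show that the row sums of $\hat A$ are $\prec1$ and that $\|Z\|_{op}\prec\sqrt D$.

### 4.1. Proof of Theorem 5

The first assertion follows from Theorem 7. For the second, we begin with an expansion that is valid in both regimes. Define kernels $\kappa_Q$, linear in $Q$, by $\kappa_1=0$ and

$$\kappa_{Q^+}(x,y)=Q^W(y),\qquad \kappa_{PQ}(x,y)=P^W(x)\kappa_Q(x,y)+Q^W(x)\kappa_P(x,y).$$

Let $Q^x$ be defined like $Q^G$, with $W_n$ in place of $\hat A$.

**Lemma 11 (Linearization)** *For $Q\in\mathcal P$, we have $Q^x(v)=Q^W(x_v)+O_\prec(n^{-1/2})$ and*

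$$Q^G(v)=Q^x(v)+\frac1D\sum_uZ_{vu}\kappa_Q(x_v,x_u)+O_\prec(1/D).$$

*Proof.* We use induction on trees. The first claim follows from Hoeffding's inequality. The middle term of the second is $\prec D^{-1/2}$, so the second claim is preserved by products.

Now apply $\hat A$ to it. Bernstein's inequality, conditional on $x$, gives

$$(\hat AQ^x)(v)=(Q^+)^x(v)+\frac1D\sum_uZ_{vu}Q^W(x_u)+O_\prec((nD)^{-1/2}).$$

The error term remains $\prec1/D$. The middle term becomes $D^{-2}\sum_{u,w}A_{vu}Z_{uw}\kappa_Q(x_u,x_w)$. The terms with $w=v$ contribute $O_\prec(1/D)$. Given $x$ and the edges at $v$, the other terms form a sum of independent bounded centered variables of total variance $\prec D^2$. They also contribute $O_\prec(1/D)$. ∎

In particular, normalized tree counts converge to tree densities, which settles pairs that are not tree-equivalent. Assume from now on that $W_0,W_1$ are tree-equivalent and not free. Choose $F$ with $t(F,W_0)\ne t(F,W_1)$. We will estimate $t(F,W)$, for $W\in\{W_0,W_1\}$, to any prescribed accuracy and confidence.

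A *feature* is a linear combination of a fixed finite set of vectors $R^G$, with deterministic coefficients that may depend on $n$. Features are closed under products and under $\hat A$. Their entries are polynomials of bounded degree in the edge variables, and their averages are functions of finitely many tree counts.

**Sources of noise.** For a vertex set $U$, call a pair of vertices *crossing* if exactly one of them lies in $U$. Let $\mathcal F_U$ be generated by $x$ and the non-crossing edge variables.

**Definition 12 (Source)** *A pair of features $(\xi,\nu)$ is a source if there is $c\in(0,\gamma/2]$ with the following property. For sets $U$ of any bounded size, there are $\mathcal F_U$-measurable $b_{vu}\prec D^{-1/2}$ such that, for every vertex $v$,*

$$\xi_v-\bar\xi_v\prec n^{-c},\qquad \nu_v-\bar\nu_v\prec n^{-c},$$

*where $\bar\xi_v=\sum_{u\notin U}Z_{vu}b_{vu}$ and $\bar\nu_v=\sum_{u\notin U}p_{vu}(1-p_{vu})b_{vu}^2$.*

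Given $\mathcal F_U$, the variables $\bar\xi_v$ with $v\in U$ are independent and centered, with variances $\bar\nu_v$. Their cumulants of order $j\ge3$ satisfy

$$c_j\prec D^{1-j/2}\le D^{-j/6}.\tag{2}$$

For $v\notin U$, the variable $\bar\xi_v$ is $\mathcal F_U$-measurable. Taking $U=\{v\}$ shows that $\xi_v,\nu_v\prec1$.

Define Hermite polynomials by $e^{t\xi-\nu t^2/2}=\sum_kH_k(\xi,\nu)t^k/k!$. Let $\mathcal H_k$ be the span of the $\nu^iH_j$ with $i\ge0$ and $j\ge k$. Differentiating in either variable maps $\mathcal H_k$ into $\mathcal H_{k-2}$. For a polynomial $\Phi$, put $\Phi^\circ(\nu)=\mathbb E\,\Phi(\sqrt\nu g,\nu)$ with $g$ standard normal. Then $(H_jH_k)^\circ=k!\,\nu^k\mathbf 1_{j=k}$.

**Lemma 13 (Decorrelation)** *Let $(\xi,\nu)$ be a source. Below, $Y$ and $Y_u$ are polynomials in the edge variables whose coefficients depend on $x$.*

*(a) There is $C_0$, depending only on $c$, $\gamma$ and the degrees of $\xi,\nu$, with the following property. Suppose that $\Phi_1,\dots,\Phi_r\in\mathcal H_k$, that exactly $m$ vertices occur once in $v_1,\dots,v_r$, and that $Y\prec1$ has degree at most $rL$. If $mk\ge C_0r(L+1)$, then*

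$$\mathbb E\Big[Y\prod_i\Phi_i(\xi_{v_i},\nu_{v_i})\Big]=O(n^{-r}).$$

*(b) Given $L$ and $\epsilon>0$, the following holds for large $k$. If $\Phi\in\mathcal H_k$, each $Y_u$ has degree at most $L$, and $\sum_uY_u^2\prec1$, then $\sum_uY_u\Phi(\xi_u,\nu_u)\prec n^\epsilon$.*

*(c) For $u\ne v$ and any polynomials $\Phi,\Psi$,*

$$\mathbb E[\Phi(\xi_u,\nu_u)\Psi(\xi_v,\nu_v)\mid\mathcal F_{\{u,v\}}]=\Phi^\circ(\nu_u)\Psi^\circ(\nu_v)+O_\prec(n^{-c}).$$

*Proof.* (a) Let $U$ be the set of vertices that occur once, and let $L_0\ge1$ bound the degrees of $\xi_v$ and $\nu_v$. Take the Taylor expansion of the product in the differences $\xi-\bar\xi$ and $\nu-\bar\nu$. Terms of total order at least $I=\lceil2r/c\rceil$ are $\prec n^{-2r}$. The rest is a bounded sum of terms

$$Y'\prod_{v\in U}H_{k_v}(\bar\xi_v,\bar\nu_v),\qquad \sum_{v\in U}k_v\ge mk-2I.$$

Here $Y'\prec1$ has degree at most $L'=rL+IL_0$ in the crossing edges, with $\mathcal F_U$-measurable coefficients.

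Expand $Y'$ in the orthogonal monomials $Z_J=\prod_{e\in J}Z_e$, where $J$ is a set of crossing pairs. There are at most $n^{2L'}$ monomials. Each coefficient is $\prec n^{L'}$, because each $Z_e$ has conditional variance at least $\ell\rho/2$.

For a set $J$ of crossing pairs at a vertex $v\in U$, with all expectations conditional on $\mathcal F_U$, we have the identity of formal power series

$$\mathbb E\big[e^{t\bar\xi_v-\bar\nu_vt^2/2}Z_J\big]=\exp\Big(\sum_{j\ge3}\frac{c_jt^j}{j!}\Big)\prod_{vu\in J}\frac{\mathbb E[Z_{vu}e^{tb_{vu}Z_{vu}}]}{\mathbb E[e^{tb_{vu}Z_{vu}}]}.$$

By (2) and the bound on $b_{vu}$, the coefficient of $t^j$ is $\prec D^{-j/6}$. Conditional independence over $v\in U$ now bounds the expectation of our term by $O_\prec(n^{3L'}D^{-(mk-2I)/6})$. This is $O(n^{-r})$ if $C_0$ is large.

(b) Take $k\ge C_0(L+1)/\epsilon$ and expand an even moment of order $r$. By (a), the tuples in which at least $\epsilon r$ vertices occur once contribute $O(1)$ in total. In the other tuples, take absolute values. Since $\sum_u|Y_u|\prec\sqrt n$ and $\sum_u|Y_u|^j\prec1$ for $j\ge2$, they contribute $O_\prec(n^{\epsilon r/2})$.

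(c) Replace $\xi,\nu$ by $\bar\xi,\bar\nu$, and use conditional independence and (2). ∎

**A relation yields a source.**

**Lemma 14** *There is a source $(\xi,\nu)$, given by the same features for $W_0$ and $W_1$, such that $\nu_v-\tau(x_v)\to0$ in every $L^r$. Here $\tau$ is a function, depending on $W$, that is bounded above and away from zero.*

*Proof.* Choose a relation $P$ whose largest tree has as few vertices as possible, say $m$. The functions $R^W$ with $|R|<m$ are then linearly independent. The chain rule gives

$$\kappa_P(x,y)=\sum_R\Big(\frac{\partial P}{\partial R^+}\Big)^W(x)\,R^W(y).$$

Only trees with fewer than $m$ vertices occur on the right, and some derivative is nonzero. Hence $\kappa_P\ne0$ in $L^2$.

Write this sum as $\sum_iP_i^W(x)Q_i^W(y)$, and put $V=\sum_{i,j}P_iP_j(Q_iQ_j)^+$. Then

$$V^W(x)=\int W(x,y)\kappa_P(x,y)^2\,dy$$

is nonnegative and not almost everywhere zero. By Lemma 11, $(\xi,\nu)=(\sqrt DP^G,V^G)$ is a source, with $b_{vu}=D^{-1/2}\kappa_P(x_v,x_u)$ and $c=\gamma/2$. This step uses sparsity, through the bound $\sqrt DP^x(v)\prec\sqrt\rho$.

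The function $V^W$ may vanish on part of $[0,1]$, so we spread the noise by one more aggregation. For a large $k$, put

$$h=H_k(\xi,\nu),\qquad \xi'=\sqrt D\hat Ah,\qquad \nu'=\hat A(h^2).$$

For $u\notin U$, let $\bar h_u=H_k(\bar\xi_u,\bar\nu_u)$ and $b'_{vu}=D^{-1/2}\bar h_u$. Then

$$\xi'_v-\bar\xi'_v=\frac1{\sqrt D}\sum_up_{vu}h_u+\frac1{\sqrt D}\sum_{u\notin U}Z_{vu}(h_u-\bar h_u)+O_\prec(D^{-1/2}).$$

The coefficients of $h$ in the first sum have Euclidean norm at most $\sqrt\rho$. In the second sum, expand $\bar h_u$ about $(\xi_u,\nu_u)$. Terms of order at least $2/c$ contribute $O_\prec(1/n)$. Each remaining term has the form $\sum_uY_uH_j(\xi_u,\nu_u)$ with $j\ge k-4/c$. Here $(Y_u)$ has Euclidean norm $\prec n^{-c}$, and its degree is bounded independently of $k$. For large $k$, Lemma 13(b) therefore gives $\xi'_v-\bar\xi'_v\prec n^{-c/2}$.

Both $\bar\nu'_v$ and $\nu'_v$ equal $(W_nh^2)(v)+O_\prec(n^{-c})$. For $\bar\nu'_v$ this follows from $h-\bar h\prec n^{-c}$. For $\nu'_v$, make the same replacement with $U=\{v\}$ and apply Bernstein's inequality to the edges at $v$. Thus $(\xi',\nu')$ is a source.

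Put $\tau=k!\,W((V^W)^k)$. This function is bounded, and it is at least $\ell\,k!\int(V^W)^k>0$. Expanding the second moment of $(W_nh^2)(v)$ by Lemma 13(c) gives $\|\nu'_v-\tau(x_v)\|_{L^2}=O(n^{-c/3})$. Since $\nu'_v\prec1$, convergence in every $L^r$ follows by Cauchy–Schwarz. The choices of $P,V,k$ work for both graphons. ∎

**A source yields all subgraph densities.** Let $L=\lceil1/\gamma\rceil+1$ and

$$g(t)=t\big(1-(1-t^2)^a\big)^{2L}.$$

The operator $g(W)$ has a bounded kernel. By the spectral theorem, this kernel tends to $W$ in $L^2$ as $a\to\infty$. Fix a large $a$. Then choose a polynomial $\chi$ that approximates clipping to $[0,1]$ on the ranges of $g(W_0)$ and $g(W_1)$. In this way $t(F,\chi\circ g(W))$ can be made as close to $t(F,W)$ as we wish. It remains to estimate $t(F,\chi\circ g(W))$.

Take the source from Lemma 14, a large $k$ depending on $g$, and an integer $M$. By the Weierstrass theorem, there are polynomials $\Phi_j=w_j(\nu)H_{k+j}$, for $1\le j\le M$, such that $|(\Phi_j^2)^\circ-1|\le1/M$ on the ranges of both functions $\tau$. Put

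$$h^j=\Phi_j(\xi,\nu),\qquad \Theta=\frac1M\sum_jh^j(h^j)^T.$$

We claim that, uniformly over $x$-measurable vectors $y,z\in[-1,1]^n$,

$$\mathbb E\Big(\frac{y^T\Theta z-y^Tz}{n}\Big)^2\le\frac CM+o(1),\tag{3}$$

with an absolute constant $C$. By Lemma 13(c), the diagonal part $n^{-1}\sum_uy_uz_u(\Theta_{uu}-1)$ has second moment at most $M^{-2}+o(1)$. In the square of the off-diagonal part, Lemma 13(a) disposes of all terms in which some vertex occurs once. The other terms contribute at most $2\max_{u\ne v}\mathbb E\Theta_{uv}^2$. By Lemma 13(c) and Hermite orthogonality, this is at most $8/M+o(1)$. This proves (3).

Write $g(t)=t^Lg_1(t)$, and note that $t^L$ divides $g_1$. Define

$$\hat W=n\hat A^L\Theta\,g_1(\hat A),\qquad \tilde W=nW_n^L\Theta\,g_1(W_n).$$

To compare these matrices, put $N=Z/D$ and use the identity

$$\hat A^m-W_n^m=N^m+\sum_{i=1}^{m-1}\hat A^{m-1-i}\big(W_nN^i+NW_n^i\big).$$

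We have $\|N\|_{op}\prec D^{-1/2}$, and the rows of $W_n$ have Euclidean norm at most $n^{-1/2}$. By Bernstein's inequality, the entries of $NW_n^i$ are $\prec n^{-1}D^{-1/2}$. Hence, for $m\ge L$, each row of $\hat A^m-W_n^m$ has norm $\prec(nD)^{-1/2}$. Lemma 13(b) now gives

$$\sqrt n\,(W_n^mh^j)(v)\prec n^{\gamma/8},\qquad \sqrt n\,\big((\hat A^m-W_n^m)h^j\big)(v)\prec n^{-3\gamma/8}$$

for $L\le m\le\deg g$. Therefore $\hat W-\tilde W\prec n^{-\gamma/4}$ entrywise.

Each entry of $\tilde W$ has the form $y^T\Theta z/n$ with bounded $x$-measurable $y,z$. By (3) and the law of large numbers, for $u\ne v$,

$$\mathbb E\big(\hat W_{uv}-g(W)(x_u,x_v)\big)^2\le C_g/M+o(1).\tag{4}$$

Moreover, $\tilde W=W_nW'W_n$, where the entries of $W'$ have the same form because $L\ge2$. Thus $\max|\tilde W_{uv}|\le n^{-2}\sum|W'_{uv}|$, and

$$\mathbb E\max_{u,v}|\hat W_{uv}|\le C_g+o(1),\tag{5}$$

with $C_g$ independent of $M$.

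By (5), we may restrict to an event of probability close to one on which the entries of $\hat W$ are bounded independently of $M$. On matrices with bounded entries, $X\mapsto t(F,\chi\circ X)$ is Lipschitz for the mean absolute difference of entries. So (4) shows that, for large $M$, the statistic $t(F,\chi\circ\hat W)$ estimates $t(F,\chi\circ g(W))$ with any prescribed accuracy and confidence.

Finally, $\chi(\hat W_{uv})$ is a finite sum of products of a feature at $u$ and a feature at $v$. Hence $t(F,\chi\circ\hat W)$ is a polynomial in averages of features, and so a function of finitely many tree counts. Thresholding it gives the required test. ∎

### 4.2. Proof of Theorem 7

Fix $q\in(0,1)$ with $\rho<q$ for large $n$. Generate $G$ in two steps: sample a graph $\Gamma$ with edge probabilities $p_{uv}/q$, and then keep each of its edges with probability $q$.

We first condition on $(x,\Gamma)$. By Lemma 11, we may assume that all degrees of $\Gamma$ lie between $\ell D/2$ and $CD$. We may also assume that $R^\Gamma(v)-R^W(x_v)\to0$ uniformly in $v$ for the finitely many trees used below, and that the normalized counts of these trees converge. Here $R^\Gamma$ is normalized by $D/q$.

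**Fourier coefficients.** Write $e(t)=e^{2\pi it}$. For $\theta\in[-\frac12,\frac12]^{\mathcal T_s}$, expand

$$f=\sum_T\theta_TY_T=\sum_{J\subseteq E(\Gamma)}\hat f(J)\prod_{uv\in J}(A_{uv}-q).$$

Then

$$\hat f(J)=\sum_T\frac{\theta_T}{\operatorname{aut}(T)}\sum_\omega q^{|\omega(E(T))|-|J|},\tag{6}$$

where $\omega$ ranges over the immersions $T\to\Gamma$ whose image contains $J$. Define

$$a_k=\max_{|T|\ge k}|\theta_T|D^{|T|-k},\qquad a_{s+1}=0.$$

Note that $a_{k+1}\le a_k/D$. We have

$$|\hat f(J)|\le Ca_k\quad\text{if $J$ has at least $k$ vertices or at least $k-1$ edges.}\tag{7}$$

Indeed, in either case at least $k$ vertices of $T$ are mapped into $V(J)$, and each other vertex has at most $CD$ choices.

For a tree $S$, a *copy* of $S$ is an injective homomorphism $\phi:S\to\Gamma$. Put $c_\phi=\hat f(\phi(E(S)))$.

**Lemma 15 (Nondegeneracy)** *For each $\theta$ and $2\le k\le s$, there is a tree $S$ on $k$ vertices with $\sum_\phi c_\phi^2\asymp a_k^2nD^{k-1}$. The implied constants do not depend on $\theta$.*

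*Proof.* Let $|S|=k$. For an embedding $\iota:S\to T$, delete the edges of $\iota(S)$ from $T$, and let $T_{\iota,a}$ be the component containing $\iota(a)$, rooted there. Define

$$K_{S,T}(y)=\frac1{\operatorname{aut}(T)}\sum_\iota\prod_{a\in V(S)}T_{\iota,a}^W(y_a).$$

By freeness, products that correspond to distinct tuples of rooted trees are linearly independent. Each tuple determines $T$. So the functions $K_{S,T}$, over the trees $T$ that contain $S$, are linearly independent.

There are $O(nD^{|T|-2})$ non-injective homomorphisms $T\to\Gamma$, and $O(D^{|T|-k})$ of them cover any one copy of $S$. We may therefore add or remove them in (6), at the cost of changes in the $c_\phi$ whose squares sum to $o(a_k^2nD^{k-1})$. The number of homomorphisms $\omega$ with $\omega\circ\iota=\phi$ is a product of rooted tree counts. Our assumptions on $\Gamma$ now give, with $t_T=\theta_TD^{|T|-k}$,

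$$\frac{\sum_\phi c_\phi^2}{n(D/q)^{k-1}}=\int\Big(\sum_{T\supseteq S}t_TK_{S,T}(y)\Big)^2\prod_{ab\in E(S)}W(y_a,y_b)\,dy+o(a_k^2).\tag{8}$$

The integral is a positive definite quadratic form in $(t_T)_{T\supseteq S}$. Choose $S$ inside a tree that attains $a_k$. ∎

**Lemma 16 (High frequencies)** *Fix $\epsilon>0$. Uniformly over $\theta$ with $a_2\ge n^\epsilon(nD)^{-1/2}$, the quantity $|\mathbb E[e(f)\mid x,\Gamma]|$ is smaller than every negative power of $n$.*

*Proof.* We choose a small constant $\alpha$, and then a much smaller constant $\eta$. Let $k$ be the largest index $k\ge3$ with $a_k\ge\eta/D$, and let $k=2$ if there is none. In both cases $Da_{k+1}<\eta$. Put $M=\lceil\log^2n\rceil$.

We will choose a tree $S$ on $k$ vertices and pairwise disjoint vertex sets $U^i_a$, for $i\le M$ and $a\in V(S)$. We say that the vertices of $U^i_a$ lie in *cell* $i$ and have *label* $a$. Let $A'$ be a conditionally independent copy of $A$, and put

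$$\Xi_i=\sum_{\phi:\ \phi(a)\in U^i_a\ \forall a}c_\phi\prod_{uv\in\phi(E(S))}(A_{uv}-A'_{uv}).$$

We need two properties.

1. For a constant $c>0$, at least $cM$ cells satisfy $|\mathbb E e(\Xi_i)|\le1-c$.
2. If $N_T$ counts the homomorphisms $T\to\Gamma$ whose image contains all $k$ labels, then $\sum_T|\theta_T|N_T\le CM^k/a_k$.

*Case $a_k^2>\alpha$.* Since $Da_{k+1}<\eta$, some tree $S$ on $k$ vertices has $|\theta_S|=a_k\in(\sqrt\alpha,\frac12]$. By (6), every copy of $S$ has $c_\phi=\theta_S+O(\eta)$, which is bounded away from the integers. Choose $M$ disjoint copies greedily, and let each form one cell. Then $\Xi_i$ takes each of the values $0,\pm c_\phi$ with probability bounded below, which gives property 1. Property 2 follows from $N_T\le CM^kD^{|T|-k}$.

*Case $a_k^2\le\alpha$.* Take $S$ from Lemma 15 and define $\beta$ by $\beta^k\sum_\phi c_\phi^2=\alpha$. Then $\beta^k=O(1/n)$ if $k\ge3$, and $\beta=O(n^{-\epsilon})$ if $k=2$. Hence $kM\beta\le1$ for large $n$, and we may assign the vertices independently, placing each in any given $U^i_a$ with probability $\beta$.

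Let $V_i$ be the sum of $c_\phi^2$ over the copies that appear in $\Xi_i$. Then $\mathbb EV_i=\alpha$. A given copy shares exactly $j\ge1$ vertices with $O(D^{k-j})$ other copies, so

$$\mathbb EV_i^2\le\alpha^2+C\alpha a_k^2\max\{1,(\beta D)^{k-1}\}\le C'\alpha^2.$$

For the last step, note that if $\beta D\ge1$, then $a_k^2(\beta D)^{k-1}\le C\alpha/(\beta n)\le C\alpha$. The constant $C'$ does not depend on $\alpha$.

For small $\alpha$, the Paley–Zygmund and Markov inequalities show that $V_i\in[\alpha/2,\sqrt\alpha]$ with probability bounded below. For such a cell, $\Xi_i$ is centered with variance $\asymp V_i$. By hypercontractivity (O'Donnell, 2014), its third absolute moment is $O(V_i^{3/2})$. Thus $|\mathbb Ee(\Xi_i)|\le1-c$, and property 1 holds with probability bounded below. Also $N_T=0$ for $|T|<k$, so

$$\mathbb E\sum_T|\theta_T|N_T\le C(M\beta)^knD^{k-1}a_k\le CM^k/a_k.$$

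By Markov's inequality, some assignment has both properties.

*Decoupling.* For $ab\in E(S)$, let $B_{ab}$ be the set of edges of $\Gamma$ that join $U^i_a$ to $U^i_b$ for some $i$. For $I\subseteq E(S)$, let $A^I$ agree with $A'$ on the blocks $B_{ab}$ with $ab\in I$, and with $A$ elsewhere. Applying Cauchy–Schwarz once per block gives

$$|\mathbb Ee(f)|^{2^{k-1}}\le\mathbb Ee(\Delta f),\qquad \Delta f=\sum_I(-1)^{|I|}f(A^I).$$

Only sets $J$ that meet every block contribute to $\Delta f$. Such a set contains all labels and has at least $k-1$ edges. If it has exactly $k$ vertices and $k-1$ edges, then it is a copy of $S$ within one cell, because $S$ is connected. Hence $\Delta f=\sum_i\Xi_i+\Upsilon$, where $\Upsilon$ comes from the remaining sets.

By (7), the coefficients of the remaining sets are $O(a_{k+1})$. By (6) and property 2, their absolute values sum to $O(M^k/a_k)$. Orthogonality and hypercontractivity give $\|\Upsilon\|_{L^r}\le C_r(M^k/D)^{1/2}$.

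Replace $e(\Upsilon)$ by its Taylor polynomial of degree $r-1$, at a cost of $O((M^k/D)^{r/2})$. This is a polynomial of bounded degree in $A,A'$, and the absolute values of its coefficients sum to $n^{O(1)}$. Each monomial involves $O(1)$ cells. By independence and property 1, its product with $e(\sum_i\Xi_i)$ has expectation at most $(1-c)^{cM-O(1)}$ in modulus. Since $M\ge\log^2n$ and $r$ is arbitrary, the lemma follows. ∎

**The conditional local limit.** Now let $a_2\le n^\epsilon(nD)^{-1/2}$. By (6), $\sum_{J\ne\emptyset}|\hat f(J)|\le Ca_2nD$. By (7), the nonlinear part of $f$ therefore has variance at most $Ca_3a_2nD\le Cn^{2\epsilon}/D$. The linear part is a sum of independent terms whose third absolute moments total $O(a_2^3nD)$. Thus, if $\Sigma_\Gamma$ is the covariance of the linear part of $Y$,

$$\mathbb E[e(f-\mathbb Ef)]=\exp(-2\pi^2\theta^T\Sigma_\Gamma\theta)+O(n^{3\epsilon}D^{-1/2}),\tag{9}$$

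where the expectations are conditional on $(x,\Gamma)$.

Put $y_T=Y_T/(nD^{|T|-1})$. By (8) with $k=2$, the covariance of the linear part of $y$ is $(\Sigma_0+o(1))/(nD)$ for a fixed positive definite matrix $\Sigma_0$.

Let $\mathcal N=\prod_TD^{|T|-2}\sqrt{nD}$. The region in which (9) applies has volume $(2n^\epsilon)^{|\mathcal T_s|}/\mathcal N$. For small $\epsilon$, Fourier inversion, (9) and Lemma 16 show that each conditional point probability of $Y$ differs from the corresponding Gaussian density by $o(1/\mathcal N)$. All but an arbitrarily small part of the Gaussian mass lies on $O(\mathcal N)$ unit cells. Removing the conditioning, we find that $Y$ is within $o(1)$ in total variation of the rescaled and rounded version of

$$\mathbb E[y\mid x,\Gamma]+(nD)^{-1/2}g_0,\tag{10}$$

where $g_0\sim N(0,\Sigma_0)$ is independent of everything else.

**Averaging over the latent positions.** We claim that

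$$y=\mu+\frac1n\sum_v\psi(x_v)+\mathcal E,\qquad \mathbb E|\mathcal E|^2=O\big(1/(nD)\big).\tag{11}$$

If two immersions of $T$ into the complete graph share an edge, their union is connected and has at most $2|T|-3$ edges. Summing over such pairs gives $\operatorname{Var}(y_T\mid x)=O(1/(nD))$. The image of a non-injective immersion contains a cycle, so these immersions contribute $O(1/n)$ to $\mathbb E[y_T\mid x]$. Up to $O(1/n)$, the injective ones contribute a bounded U-statistic. It differs from its Hájek projection $\mu_T+\frac1n\sum_v\psi_T(x_v)$ by $O(1/n)$ in $L^2$. This proves (11).

Next, $|\mathbb Ee^{iu\cdot\psi(x_1)}|<1$ for every $u\ne0$. Otherwise the bounded function $u\cdot\psi$ would take finitely many values $z_1,\dots,z_j$ almost everywhere. But $u\cdot\psi=Q^W$ for a nonconstant $Q\in\mathcal P$, so $\prod_i(Q-z_i)$ would be a relation. In particular, $\Sigma=\operatorname{Cov}\psi(x_1)$ is nonsingular.

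Under these conditions, Stone's local limit theorem (Stone, 1965) applies to $S_m=\sum_{v\le m}\psi(x_v)$. It states that, for each box $B$ and uniformly in $z$,

$$\Pr[S_m\in z+B]=\operatorname{vol}(B)\,\varphi_{m\Sigma}(z)+o(m^{-|\mathcal T_s|/2}),$$

where $\varphi_{m\Sigma}$ is the density of $N(0,m\Sigma)$. Approximating the density of $g_0$ from below by step functions and applying Scheffé's lemma, we see that $S_m+g_0$ is within $o(1)$ of $N(0,m\Sigma)$ in total variation. Adding a further Gaussian with covariance $o(m)$ preserves this. Hence, whenever $n/D=o(m)$,

$$d_{TV}\big(S_m+\sqrt{n/D}\,g_0,\ N(0,m\Sigma)\big)\to0.\tag{12}$$

Take $m=\lceil n/\sqrt D\rceil$. Realize $\Gamma$ and $G$ from $x$ and one independent uniform variable per pair of vertices. Let $\mathcal E'$ be the conditional expectation of $\mathcal E$ given the variables that avoid the vertices $1,\dots,m$. Each component of the Hoeffding decomposition of $\mathcal E$ involves at most $s$ vertices. By symmetry,

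$$\mathbb E|\mathcal E-\mathcal E'|^2\le\frac{sm}n\,\mathbb E|\mathcal E|^2=o\big(1/(nD)\big).$$

Substitute (11) into (10). Because of the Gaussian term, we may replace $\mathbb E[\mathcal E\mid x,\Gamma]$ by $\mathbb E[\mathcal E'\mid x,\Gamma]$ at a cost of $o(1)$ in total variation. The new term depends only on variables that avoid the first $m$ vertices. Its $L^2$ norm is $O((nD)^{-1/2})=o(\sqrt m/n)$. By (12), we may delete it at a further cost of $o(1)$.

What remains is $\mu+(S_n+\sqrt{n/D}\,g_0)/n$, and (12) with $m=n$ gives the stated limit. The entries of $\mu$ and $\Sigma$ are polynomials in tree densities. The claim about exceptional pairs now follows from (1). ∎

### 4.3. Proof of Theorem 9

We show that finitely many vectors $R^G$ nearly span the top eigenspace of $\hat A$. It suffices to treat rank exactly $r$, since the final estimator uses only an upper bound on the rank.

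Write $W=\sum_{i\le r}\lambda_i\varphi_i\otimes\varphi_i$, with $\lambda_i\ne0$ and bounded orthonormal $\varphi_i$. Let $\Lambda=\operatorname{diag}(\lambda_i)$, and let $\Phi$ be the $n\times r$ matrix $(\varphi_i(x_v))$.

Let $\delta\in\mathcal P$ be the rooted edge, so that $\delta^W$ is the degree function. We choose a relation $P$ as follows.

- If $\delta^W$ takes at most $r$ values $z_i$ almost everywhere, let $P=\prod_i(\delta-z_i)$.
- Otherwise the functions $(\delta^W)^j$, for $0\le j\le r$, are linearly independent. Some polynomial $Q$ in $\delta$ of degree at most $r$ then has $Q^W\ne0$ and $WQ^W=0$. Let $P=Q^+$.

In both cases $\int\kappa_P(x,y)^2dy$ is bounded away from zero for almost every $x$. Put $\xi=\sqrt nP^G$, which is $\prec1$ by Lemma 11. Let $H$ be the matrix with columns $\xi^2,\dots,\xi^{r+1}$.

**Lemma 17 (Least singular value)** *The matrix $X=\Phi^T\hat A^5H$ satisfies $\sigma_{\min}(X)\ge1$ with probability $1-o(1)$.*

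*Proof.* Let $y_i$ be the $i$th column of $\hat A^5\Phi$, so that $X_{ij}=\sum_uy_i(u)\xi_u^{j+1}$. Let $U$ consist of the first $m=\lfloor n^{1/4}\rfloor$ vertices, and condition on $\mathcal F_U$.

*The terms with $u\notin U$.* Let $X'$ be their sum. We show that $X'$ is nearly affine in the crossing edges. The coefficient of $Z_J$ in $X'$ is $\mathbb E[\partial_JX'\mid\mathcal F_U]$, where $\partial_J$ is the iterated discrete difference in the edges of $J$.

For a nonempty edge set $I$, put $w(I)=|V(I)\setminus\{u\}|$. Counting maps of rooted trees whose image contains $I$ gives, on every graph,

$$|\partial_Iy_i(u)|+|\partial_I\xi_u|\le Cn^{1/2-w(I)}=Cn^{-w(I)/2}\,n^{-(w(I)-1)/2}.$$

By the product rule, $\partial_J(y_i(u)\xi_u^{j+1})$ is a bounded sum of products of such differences, over sets $I$ that cover $J$. The undifferentiated factors are $\prec1$. Suppose that $J$ has at least two edges and has $a$ vertices. There are three cases.

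- If every edge of $J$ contains $u$, each product is $\prec n^{-(a-1)/2}$.
- If $u\in V(J)$ but some edge avoids $u$, then some $w(I)\ge2$, and each product is $\prec n^{-a/2}$.
- If $u\notin V(J)$, then $\sum_I(w(I)-1)\ge2$, and each product is $\prec n^{-a/2-1}$.

Summing over $u\notin U$ shows that $\partial_JX'\prec n^{-a/2}$, except that stars centered outside $U$ have the bound $n^{-(a-1)/2}$. There are $O(mn^{a-1})$ sets of crossing pairs on $a$ vertices, and $O(nm^{a-1})$ such stars. Since $a\ge3$, the nonlinear part of $X'$ has second moment $\prec m^2/n$, which tends to zero. The same estimates show that the linear coefficients are $\prec n^{-1/2}$.

*The terms with $v\in U$.* Concentration gives $y_i(v)=\lambda_i^5\varphi_i(x_v)+O_\prec(n^{-1/2})$. By Lemma 11,

$$\xi_v=\zeta_v+\varepsilon_v+O_\prec(\sqrt{m/n}),$$

where

$$\zeta_v=\sqrt nP^x(v)\prec1,\qquad \varepsilon_v=\frac{\sqrt n}D\sum_{u\notin U}Z_{vu}\kappa_P(x_v,x_u).$$

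With probability $1-o(1)$, the conditional variances of all the $\varepsilon_v$ are bounded above and away from zero.

Since $m\sqrt{m/n}\le n^{-1/8}$, we obtain $X=X_0+\sum_{v\in U}X_v+o(1)$ in probability. Here $X_0$ is $\mathcal F_U$-measurable and

$$(X_v)_{ij}=\lambda_i^5\varphi_i(x_v)(\zeta_v+\varepsilon_v)^{j+1}+l_{v,ij},$$

where $l_{v,ij}$ is a linear form in the crossing variables $Z_{vu}$ with coefficients $\prec n^{-1/2}$. The matrices $X_v$ are conditionally independent and $\prec1$.

*Their covariance.* Let $\Theta$ be an $r\times r$ matrix of Frobenius norm one. Then $\langle\Theta,X_v\rangle$ equals $g_v(\zeta_v+\varepsilon_v)$ plus a linear form. The polynomial $g_v$ has terms of degrees $2,\dots,r+1$, with coefficient vector $\Theta^T\Lambda^5\varphi(x_v)$.

The joint cumulants of order at least three of the linear forms involved are $\prec n^{-1/2}$. Up to an error of this order, we may therefore compute the variance as if the forms were jointly Gaussian. In the Gaussian case, the variance is at least the squared $L^2$ distance of $g_v(\zeta_v+\varepsilon_v)$ from the affine functions of $\varepsilon_v$. This is at least

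$$c\,(1+|\zeta_v|)^{-2r}\,|\Theta^T\Lambda^5\varphi(x_v)|^2.$$

Summing over $U$ and using the law of large numbers shows that, with probability $1-o(1)$, the conditional covariance of $\sum_vX_v$ is at least $m^{0.98}I$.

*Anti-concentration.* Since $\sigma_{\min}$ is 1-Lipschitz, there is a smooth function with values in $[0,1]$ that equals $1$ where $\sigma_{\min}\le2$, vanishes where $\sigma_{\min}\ge3m^{0.4}$, and has third derivatives $O(m^{-1.2})$. Evaluate it at $X_0+\sum_vX_v$. Replacing the $X_v$ one at a time by Gaussians with the same conditional means and covariances changes its expectation by $O_\prec(m^{-0.2})$.

The resulting Gaussian matrix has an independent summand with independent $N(0,m^{0.98})$ entries. If its least singular value is at most $t$, then some column lies within $\sqrt r\,t$ of the span of the others. As in Sankar et al. (2006), this has probability $O(t/m^{0.49})$, whatever the mean. Taking $t=3m^{0.4}$ completes the proof. ∎

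We have $\|\hat A-\Phi\Lambda\Phi^T/n\|_{op}\prec n^{-1/2}$ and $\Phi^T\Phi/n\to I$. So $r$ eigenvalues of $\hat A$ converge to the $\lambda_i$, and the others are $\prec n^{-1/2}$. Let $\Pi$ be the spectral projection for the first group.

By Lemma 17, with probability $1-o(1)$,

$$\sigma_{\min}(\hat A^5H)\ge cn^{-1/2},\qquad\text{while}\qquad \|(I-\Pi)\hat A^5H\|_{op}\prec n^{-2}.$$

The column space of $\hat A^5H$ and the range of $\Pi$ both have dimension $r$. Their largest principal angle is therefore at most $n^{-1.4}$ with probability $1-o(1)$.

Let $\Pi'$ be the orthogonal projection onto the span of all $R^G$ with $|R|\le(r+1)^2+6$. This span contains the columns of $\hat A^5H$, and its definition does not involve $W$. Thus $\|(I-\Pi')\Pi\|_{op}\le n^{-1.4}$. It follows that

$$\Pi'\hat A\Pi'=\hat A\Pi+E+O(n^{-1.4})$$

in operator norm, where $E=(I-\Pi)\Pi'\hat A\Pi'(I-\Pi)$ has norm at most $n^{-0.4}$.

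Define $\hat W/n$ by deleting from $\Pi'\hat A\Pi'$ all eigenvalues of modulus below $n^{-1/4}$. The spectral gap is bounded below, so $\|\hat W/n-\hat A\Pi\|_{op}=O(n^{-1.4})$. Hence $\hat W-n\hat A\Pi$ tends to zero uniformly over its entries.

A unit eigenvector $z$ in the range of $\Pi$ satisfies $z=\hat Az/\lambda$, so $\|z\|_\infty=O(n^{-1/2})$. The entries of $\hat W$ are therefore bounded. Moreover, $\hat A\Pi-\Phi\Lambda\Phi^T/n$ has rank at most $2r$ and operator norm $o(1)$, so its Frobenius norm is $o(1)$. This gives

$$\frac1{n^2}\sum_{u\ne v}\big(\hat W_{uv}-W(x_u,x_v)\big)^2\to0,$$

and hence $t(F,\hat W)\to t(F,W)$ in probability.

We can write $\hat W_{uv}=\sum_{R,R'}c_{R,R'}R^G(u)R'^G(v)$, where the coefficients are functions of the inner products $\langle R^G,R'^G\rangle$ and $\langle R^G,\hat AR'^G\rangle$. So $t(F,\hat W)$ is a function of the counts of trees whose size is bounded in terms of $r$ and $F$. This proves the first claim.

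For block models with at most $k$ blocks, the differences $t(F,W_0)-t(F,W_1)$ are polynomials in finitely many parameters. By Hilbert's basis theorem, finitely many of them generate the ideal generated by all of them. One network that estimates the corresponding densities proves the second claim. ∎

### 4.4. Proof of Theorem 10

Let $\Delta_s(W)$ be the Gram determinant of the functions $R^W$ with $|R|\le s$. It is continuous in $W$, and polynomial along line segments.

Consider the matrix of root-preserving homomorphism counts between rooted trees with at most $s$ vertices. Factoring each homomorphism through its image writes this matrix as a product of two triangular matrices with nonzero diagonals, as in the classical argument of Lovász (2012). So it is nonsingular. Hence $\Delta_s(V_s)\ne0$, where $V_s$ is the step graphon of the disjoint union of these trees.

For any $W$, it follows that $\Delta_s((1-t)W+tV_s)\ne0$ for all small $t>0$. If the values of $W$ lie in a compact subinterval of $(\ell,1)$, these graphons take values in $[\ell,1]$. Thus each set $\{\Delta_s\ne0\}$ is open and dense, and Baire's theorem gives the first claim.

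Now let $W_0,W_1$ be non-isomorphic, tree-equivalent and lower bounded. Choose a free graphon $V$ with values in $[1-\eta,1]$. Identify $[0,1]^2$ with $[0,1]$ as probability spaces, and define

$$W'_b\big((x,y),(x',y')\big)=W_b(x,x')\,V(y,y').$$

Then $W'_b$ is lower bounded and lies within $\eta$ of a graphon isomorphic to $W_b$. Since $t(F,W'_b)=t(F,W_b)\,t(F,V)$ and $t(F,V)>0$, the new pair is tree-equivalent and non-isomorphic.

Finally, $R^{W'_b}(x,y)=R^{W_b}(x)R^V(y)$ with $R^{W_b}>0$. Fixing a typical $x$ would turn a relation of $W'_b$ into a relation of $V$. So both graphons are free, and the pair is exceptional by Theorem 7. ∎

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. In *IJCAI*, 2021.

L. Babai, P. Erdős, and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9, 1980.

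R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527, 2018.

P. J. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. *Annals of Statistics*, 39, 2011.

J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris. Fine-grained expressivity of graph neural networks. In *NeurIPS*, 2023.

S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.

H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64, 2010.

J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 42, 2022.

C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

C. Kanatsoulis and A. Ribeiro. Counting graph substructures with graph neural networks. In *ICLR*, 2024.

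N. Keriven, A. Bietti, and S. Vaiter. On the universality of graph neural networks on large random graphs. In *NeurIPS*, 2021.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

A. Magner. The role of dimension in graph convolutional networks. 2021.

A. Magner, M. Baranwal, and A. O. Hero III. The power of graph convolutional networks to distinguish random graph models. In *ISIT*, 2020.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Rybicki, O. Verbitsky, and M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.

A. Sah and M. Sawhney. Local limit theorems for subgraph counts. arXiv:2006.11369, 2020.

A. Sah, M. Sawhney, and D. G. Zhu. Local limit theorem for joint subgraph counts. arXiv:2412.09535, 2024.

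A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, 36, 1965.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
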